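# Sharp Dependence on the Number of Arms in Partially Observable Contextual Bandits with Log-Concave Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable contextual bandit, each of $N$ arms has a hidden $d$-dimensional context that is seen through Gaussian noise. For Gaussian contexts, Park and Faradonbeh bound the regret of Thompson Sampling by $O(d\sqrt{\log N}\log T)$. We determine how far this mild dependence on $N$ extends. For known, well-conditioned, log-concave context distributions, the optimal worst-case coefficient of $\log T$ has order $d(\log N)^{7/2}$. The exponent is $5/2$ for strongly log-concave contexts and $3/2$ for independent log-concave coordinates. In each case, Thompson Sampling attains the rate and no policy improves it. Both the noise and the log-concavity are needed: exactly observed log-concave contexts can force a coefficient of order $dN$, and noisy sub-Gaussian contexts can force a power of $N$. The main tool is a sharp dimension-free bound on the lower tail of a posterior variance.

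## 1 Introduction

Contextual bandits model repeated choices among options whose rewards depend on feature vectors through an unknown parameter. In applications such as news recommendation [1], many candidates compete in every round, and their features are measured imperfectly. It is therefore important to know how the cost of learning grows with the number of candidates.

For arbitrary contexts, optimistic policies [2] and Thompson Sampling [3] have regret of order $\sqrt T$, up to logarithms. For random contexts, a margin condition permits regret of order $\log T$ [4], [5]. The margin constant measures the frequency of near-ties between the best arms. It is usually assumed rather than computed, although it depends on the number of arms. Kim and Oh [6] bound it for fully observed contexts with regular log-densities. Singhvi, Zou and Bhattacharjee [7] find the exact Bayes regret for a fixed number of Gaussian arms when the horizon is proportional to the dimension.

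Imperfect observations have been studied with additive noise [8], latent dynamics [9], and missing entries [10]. Our starting point is the work of Park and Faradonbeh [11], which gives the bound $O(d\sqrt{\log N}\log T)$ for Gaussian contexts and Gaussian sensing noise. There, $\sqrt{\log N}$ enters through rotational invariance, as the expected maximum of $N$ normal variables. Their later high-probability bound for the greedy policy is linear in $N$ [12]. Their treatment of sub-Gaussian contexts assumes a margin condition and competes with a linear predictor [13]. To our knowledge, the optimal dependence on $N$ was not known for any broad class of non-Gaussian hidden contexts.

We answer this question for three classes, with no margin or diversity assumption. The table gives the worst-case coefficient of $\log T$ in the optimal regret.

| Contexts | Observation | Coefficient of $\log T$ |
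|---|---|---|
| Gaussian [11] | noisy | $O(d(\log N)^{1/2})$ |
| Independent log-concave coordinates | noisy | $\Theta(d(\log N)^{3/2})$ |
| Strongly log-concave | noisy | $\Theta(d(\log N)^{5/2})$ |
| Log-concave | noisy | $\Theta(d(\log N)^{7/2})$ |
| Sub-Gaussian | noisy | $dN^{\Omega(1)}$ |
| Log-concave | exact | $\Omega(dN)$ |

The upper bounds rest on showing that the posterior variance of a linear function of the context is rarely small. The posterior covariance is the central object of Eldan's stochastic localization [14], [15], where upper bounds on its norm and lower bounds on its expected trace [16] are available. Here we need its lower tail in a fixed direction, at probability levels below $1/N$. We obtain this from McCann's displacement convexity [17], used in the spirit of [18]. We also use the familiar combination of softmax smoothing and integration by parts [19]. The lower bounds follow the van Trees approach of Goldenshluger and Zeevi [4], applied to new examples.

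Section 2 states the problem and Section 3 describes the algorithm. Section 4 contains the upper bounds, Section 5 the lower bounds, and Section 6 concludes. The lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|h\|_J^2=h^\top Jh$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The derivative in direction $v$ is $\partial_v$. Positive constants $C_0,c_0$ are universal, while $C,c$ depend only on the number $\kappa$ introduced below. Their values may change between occurrences.

## 2 Problem statement

There are $N\ge2$ arms. Their contexts $x_i(t)\in\mathbb R^d$ are drawn independently from a known distribution $G$ with mean zero and covariance $\Sigma_x$. At time $t$, a policy sees the outputs of all arms, selects an arm $a(t)$, and receives its reward:
$$y_i(t)=x_i(t)+\varepsilon_{y_i}(t),\qquad r(t)=x_{a(t)}(t)^\top\mu_*+\varepsilon_r(t).\tag{1}$$
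All noises are independent and standard normal. The unknown parameter satisfies $1\le\|\mu_*\|\le2$. A known non-singular sensing matrix $A$ and noise covariance $\Sigma_y$, as in [11], reduce to (1) by taking $\Sigma_y^{-1/2}Ax_i(t)$ as the context. Our assumptions refer to these coordinates.

Let $(x,y)$ be a generic context and its output, and put $\widehat x(y)=\mathbb E[x\mid y]$ and $\widehat x_i(t)=\widehat x(y_i(t))$. As in [11], the optimal arm $a^*(t)$ maximizes $\widehat x_i(t)^\top\mu_*$, and
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big(\widehat x_{a^*(t)}(t)-\widehat x_{a(t)}(t)\big)^\top\mu_*.\tag{2}$$
Let $\mathcal R_G(T)$ be the infimum over policies of the supremum of (2) over $\mu_*$.

Fix $\kappa\ge20$. We consider three classes of distributions.

- $\mathcal G_3$ consists of the centered log-concave densities $g$ with $\kappa^{-1}I\preceq\Sigma_x\preceq\kappa I$.
- $\mathcal G_2$ consists of the members of $\mathcal G_3$ for which $g(x)e^{\|x\|^2/(2\kappa)}$ is log-concave.
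- $\mathcal G_1$ consists of the members of $\mathcal G_3$ with independent coordinates.

Let $p=e^{-W}$ be the density of $y$. Put $Q(y)=\mathrm{Cov}(x\mid y)$ and, for a unit vector $v$, $s_v(y)^2=v^\top Q(y)v$. Differentiating under the integral gives
$$\xi(y):=\nabla W(y)=y-\widehat x(y)=\mathbb E[\varepsilon_y\mid y],\qquad\nabla\widehat x(y)=Q(y).\tag{3}$$
In particular, $\mathbb Ee^{\lambda v^\top\xi}\le e^{\lambda^2/2}$ by Jensen's inequality. For $G\in\mathcal G_3$, we use the following known facts.

**(P1)** Marginals of log-concave functions are log-concave, and $0\prec Q(y)\preceq I$ [20]. Hence $0\preceq\nabla^2W\preceq I$.

**(P2)** A real log-concave variable $X$ satisfies $\|X\|_q\le C_0q\,\mathbb E|X|$ for $q\ge1$. If its standard deviation is $s$, its density is at most $1/s$ everywhere and at least $1/(8s)$ at the mean [21].

**(P3)** The output satisfies the Poincaré inequality $\mathrm{Var}f(y)\le C\,\mathbb E\|\nabla f(y)\|^2$. If $G\in\mathcal G_k$ with $k\in\{2,3\}$, then every 1-Lipschitz $f$ satisfies
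$$\|f(y)-\mathbb Ef(y)\|_q\le Cq^{(k-1)/2},\qquad q\ge1.\tag{4}$$

For $k=2$, (P3) is classical [22]. For $k=3$, it follows by tensorization and exponential concentration [22] from the recently proved Kannan–Lovász–Simonovits conjecture: isotropic log-concave measures have universally bounded Poincaré constants [23, Theorem 1.1], [24]. Using the earlier bound of Klartag [25] instead would cost only a power of $\log d$ in our results for $k=3$.

Finally, $\partial_v^m(u^\top\widehat x)$ is the joint posterior cumulant of $u^\top x$ and $m$ copies of $v^\top x$. So, for unit vectors $u,v$, Hölder's inequality, (P1) and (P2) give
$$|\partial_v^m(u^\top\widehat x)|\le C_0s_v^m\le C_0\quad(1\le m\le14),\qquad\|\nabla\log s_v^2\|\le C_0.\tag{5}$$
The last bound is the case $m=2$, because $\partial_us_v^2=\partial_v^2(u^\top\widehat x)$.

## 3 Reinforcement Learning Algorithm

We study the policy of [11]. The only difference is that the conditional mean $\widehat x$ is no longer a linear function of the output. Writing $\widehat x_\tau=\widehat x_{a(\tau)}(\tau)$, define
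$$B(t)=I+\sum_{\tau<t}\widehat x_\tau\widehat x_\tau^\top,\qquad\widehat\mu(t)=B(t)^{-1}\sum_{\tau<t}\widehat x_\tau r(\tau).\tag{6}$$

> **Algorithm 1: Thompson Sampling.** For $t=1,2,\dots$:
> 1. Draw $\widetilde\mu(t)\sim\mathcal N(\widehat\mu(t),B(t)^{-1})$.
> 2. Observe the outputs and compute $\widehat x_i(t)$ for every arm.
> 3. Select $a(t)=\arg\max_i\widehat x_i(t)^\top\widetilde\mu(t)$.
> 4. Observe $r(t)$ and update (6).

The analysis does not require the distribution in Step 1 to be the true posterior.

## 4 Analysis of Algorithm 1

By (3), the derivative of the score $v^\top\widehat x$ in direction $v$ is the posterior variance $s_v^2$. Sensing noise therefore separates the scores of different arms unless this variance is small. Our first result bounds the probability that it is.

**Theorem 1.** *Let $k\in\{1,2,3\}$ and $G\in\mathcal G_k$. For every unit vector $v$ and every $\ell\ge1$,*
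$$\mathbb P\big(\mathrm{Var}(v^\top x\mid y)<c\,\ell^{-k}\big)\le e^{-\ell}.$$

The Lipschitz bound in (5) allows $s_v$ to decay exponentially with distance. The proof uses the following global comparison, which shows that the decay is only polynomial.

**Lemma 1.** *For $G\in\mathcal G_3$ and all $y,y'$,*
$$\frac{s_v(y')}{s_v(y)}\le7\Big(2+\|y-y'\|+\|y-y'\|\,\|\xi(y)-\xi(y')\|\Big).$$

*Proof of Theorem 1.* First, let $k\in\{2,3\}$. Since $\|\nabla(v^\top\widehat x)\|^2=v^\top Q^2v\le s_v^2$, (P3) gives
$$\kappa^{-1}\le\mathrm{Var}(v^\top x)=\mathbb Es_v^2+\mathrm{Var}(v^\top\widehat x)\le C\,\mathbb Es_v^2.$$
As $s_v\le1$, the set $E_0=\{s_v^2\ge c\}$ has probability at least $c$, for a suitable $c$. Let $E_1$ be any Borel set of probability at least $e^{-\ell}$. It suffices to find a point of $E_1$ at which $s_v^2\ge c\ell^{-k}$.

For 1-Lipschitz $f$, Hölder's inequality and (4) give
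$$\big|\mathbb E[f\mid E_1]-\mathbb E[f\mid E_0]\big|\le D:=C\ell^{(k-1)/2}.$$
By Kantorovich–Rubinstein duality and Markov's inequality, the two conditional laws have a coupling whose points are within $2D$ with probability at least $1/2$. Conditioning on that event gives densities $p_j\le2p\,\mathbf 1_{E_j}/\mathbb P(E_j)$, for $j=0,1$, at quadratic Wasserstein distance at most $2D$.

Let $(U_0,U_1)$ be their optimal quadratic coupling, and let $\bar U$ be its midpoint. By displacement convexity [17], the differential entropy of $\bar U$ is at least the average of those of $U_0$ and $U_1$. The relative entropy of $U$ with respect to $p$ equals $\mathbb EW(U)$ minus the entropy of $U$. It is nonnegative for $\bar U$ and at most $C\ell$ for $U_0,U_1$. Therefore,
$$\mathbb E\Big[\tfrac12W(U_0)+\tfrac12W(U_1)-W(\bar U)\Big]\le C\ell.$$
Because $0\preceq\nabla^2W\preceq I$, we have
$$W(U_j)\ge W(\bar U)+\xi(\bar U)^\top(U_j-\bar U)+\tfrac12\|\xi(U_j)-\xi(\bar U)\|^2.$$
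So the bracket above is at least $\|\xi(U_1)-\xi(U_0)\|^2/8$. Markov's inequality now yields $y'\in E_0$ and $y\in E_1$ with
$$\|y-y'\|\le C\ell^{(k-1)/2},\qquad\|\xi(y)-\xi(y')\|\le C\ell^{1/2}.$$
Lemma 1 gives $s_v(y)^2\ge c\ell^{-k}$, as required.

Next, let $k=1$, and suppose first that $d=1$. By log-concavity, the interval $\{g\ge e^{-j}\sup g\}$ is at most $j$ times as long as $\{g\ge e^{-1}\sup g\}$. Since $\sum_{j\ge1}je^{1-j}<3$ and $\sup g\le\sqrt\kappa$, the latter interval has length at least $1/(3\sqrt\kappa)$.

Consequently, $g\ge g(\widehat x)/e$ on an interval with endpoint $\widehat x$ and length $(6\sqrt\kappa+|\xi|)^{-1}$. On that interval, the Gaussian likelihood is at least $e^{-2}$ times its value at $\widehat x$. By (P2), the posterior density there is at least $e^{-3}/(8s_v)$. Thus $s_v^{-2}\le C(1+\xi^2)$.

For general $d$, the posterior is a product measure, so
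$$s_v^{-2}=\Big(\sum_jv_j^2Q_{jj}\Big)^{-1}\le\sum_jv_j^2Q_{jj}^{-1}\le C\Big(1+\sum_jv_j^2\xi_j^2\Big).$$
Hence $\|s_v^{-2}\|_\ell\le C\ell$, and Markov's inequality completes the proof. ∎

We can now state the regret bound.

**Theorem 2.** *For $G\in\mathcal G_k$ and all $d,T\ge1$ and $N\ge2$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le Cd(\log N)^{k+1/2}\log T+(Cd\log N)^{C_0}.$$

The intuition is as follows. Among the best arms, moving an output by about $(\log N)^{-1/2}$ changes its density by only a constant factor. By Theorem 1, such a move changes its score by at least about $(\log N)^{-k-1/2}$. This limits the frequency of near-ties.

One must also check that the selected arms are informative in every direction in which errors are costly. To do this, let $Y_1,\dots,Y_N$ be independent outputs. For $\nu\ne0$, let $Y_\nu$ be the one maximizing $\nu^\top\widehat x(Y_i)$. Ties have probability zero, since $Q\succ0$. Define
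$$J(\nu)=\mathbb E\big[\widehat x(Y_\nu)\widehat x(Y_\nu)^\top\big],\qquad\Delta(\nu)=\mu_*^\top\mathbb E\big[\widehat x(Y_{\mu_*})-\widehat x(Y_\nu)\big],\qquad L=1+\log N.$$
Every function $f$ satisfies $\|f(Y_\nu)\|_q\le\|\max_i|f(Y_i)|\|_{qL}\le e\|f(y)\|_{qL}$. So, for unit vectors $u$, (P2), (3) and Theorem 1 imply
$$\|u^\top\widehat x(Y_\nu)\|_{16}\le CL,\quad\|u^\top\xi(Y_\nu)\|_{16}\le C\sqrt L,\quad\|s_u(Y_\nu)^{-2}\|_{16}\le CL^k.\tag{7}$$

**Lemma 2.** *Let $\nu\ne0$ and $v=\nu/\|\nu\|$. Let $u$ be a unit vector and $\phi=u^\top\widehat x$. Then*
$$J(\nu)\succeq cL^{-13}I,\qquad\mathbb E\big[(\partial_v\phi)(Y_\nu)^2\big]\le CL\,\|u\|_{J(\nu)}^2.$$

**Lemma 3.** *If $\|h\|\le1/2$, then $\|J(\mu_*+h)-J(\mu_*)\|\le CL^7\|h\|$, and*
$$\Delta(\mu_*+h)\le CL^{k+1/2}\sup_{0\le t\le1}\|h\|^2_{J(\mu_*+th)}.$$

Lemma 3 measures the error in the norm in which least squares is accurate. This is why the crude eigenvalue bound of Lemma 2 affects only the additive term of Theorem 2.

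*Proof of Theorem 2.* Let $M$ denote any quantity bounded by $(CdL)^{C_0}$. Put $J=J(\mu_*)$, and let $\lambda=cL^{-13}\le1$ be the bound in Lemma 2. By Lemma 3, there is $r_0=cL^{-20}\le1/2$ such that, whenever $\|\nu-\mu_*\|\le r_0$,
$$\tfrac12J\preceq J(\nu)\preceq2J,\qquad\Delta(\nu)\le CL^{k+1/2}\|\nu-\mu_*\|_J^2.\tag{8}$$

Let $\eta_\tau=r(\tau)-\widehat x_\tau^\top\mu_*$. Given the past, the current sample and the current outputs, it has mean zero, variance at most $5$, and eighth moment at most $C_0$, by (P1) and (P2). Thus
$$S_t=\sum_{\tau<t}\widehat x_\tau\eta_\tau,\qquad X_t=\sum_{\tau<t}\big(\widehat x_\tau\widehat x_\tau^\top-J(\widetilde\mu(\tau))\big)$$
are martingales. Applying Burkholder's inequality to each entry and using (7), we get $\mathbb E\|S_t\|^8+\mathbb E\|X_t\|^8\le Mt^4$. Further, for a standard normal vector $Z_t$,
$$\widetilde\mu(t)-\mu_*=B(t)^{-1}(S_t-\mu_*)+B(t)^{-1/2}Z_t.\tag{9}$$
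If $\|X_t\|\le\lambda t/16$, then $B(t)\succeq\lambda tI/2$. So (9) and Markov's inequality give
$$\mathbb P\big(\|X_t\|>\lambda t/16\ \text{ or }\ \|\widetilde\mu(t)-\mu_*\|>r_0\big)\le Mt^{-4}.\tag{10}$$

For $t\ge2$, let $\mathcal A_t$ be the event that neither inequality inside (10) holds at any time in $[t/2,t]$. Then $\mathbb P(\mathcal A_t^c)\le Mt^{-3}$. On $\mathcal A_t$, we have $B(t)\succeq tJ/6-\lambda tI/16\succeq tJ/10$, and therefore
$$\|\widetilde\mu(t)-\mu_*\|_J^2\le\frac{200}{t^2}\|S_t-\mu_*\|^2_{J^{-1}}+\frac{20}t\|Z_t\|^2.$$
Orthogonality of martingale increments, (8) and (10) yield
$$\mathbb E\|S_t-\mu_*\|^2_{J^{-1}}\le\frac4\lambda+5\sum_{\tau<t}\mathbb E\,\mathrm{tr}\big(J^{-1}J(\widetilde\mu(\tau))\big)\le10dt+M.$$
We use (8) on $\mathcal A_t$, and the bound $\Delta\le CL$ from (7) on its complement. This gives
$$\mathbb E\Delta(\widetilde\mu(t))\le CdL^{k+1/2}t^{-1}+Mt^{-2}.$$
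Summing over $t$ proves the theorem. ∎

Strong log-concavity was used only through (P3). By the dimension-free log-Sobolev inequality in the preprint [26], the exponent $5/2$ thus also applies to members of $\mathcal G_3$ whose one-dimensional marginals are uniformly sub-Gaussian.

## 5 Lower Bounds and Examples

We now show that none of the three exponents can be improved, by any policy.

**Theorem 3.** *For all $k\in\{1,2,3\}$, $d\ge3$ and $N\ge2$, there is $G\in\mathcal G_k$ such that*
$$\liminf_{T\to\infty}\frac{\mathcal R_G(T)}{\log T}\ge c_0\,d(\log N)^{k+1/2}.$$

In this section, subscripts on $x,y,\xi$ denote coordinates. Every example has the form $x=(x_1,x_2,z)$, where $z\sim\mathcal N(0,I_{d-2})$ is independent of $(x_1,x_2)$. Let $V=V(y_1,y_2)=\mathbb E[x_1\mid y]$ and $s^2=\partial V/\partial y_1=\mathrm{Var}(x_1\mid y)$. If $V$ has density $f$ and distribution function $F$, put
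$$\rho_N=N(N-1)\int f^2F^{N-2}.$$
This is the density at zero of the gap between the two largest of $N$ copies of $V$.

**Lemma 4.** *If $f$ is bounded, then $\liminf_{T}\mathcal R_G(T)/\log T\ge(d-2)\rho_N/24$. This also holds when the contexts are observed exactly, with $V=x_1$.*

**Lemma 5.** *Suppose that $\mathbb P(V>v_0)\ge1/N$, and that $\xi_1\ge\alpha>0$ and $s^2\le\gamma$ wherever $V>v_0$. Then $\rho_N\ge\alpha/(6\gamma)$. Moreover, $f$ is bounded whenever $G\in\mathcal G_3$.*

We therefore want the best arms to have a very small posterior variance. For $k=2,3$, we use a thin wedge of length $R$ with a bent tip. Noise of size $b$ confines the posterior to within $1/b$ of the tip, where the width is about $1/(bR)$. Because of the bend, pushing further toward the tip lowers $V$. The largest scores can then be reached only by increasing $y_1$, to which $V$ barely responds.

*Proof of Theorem 3.* Translating the contexts does not change $\rho_N$, so we describe them before centering. Let $b=c_1\sqrt{\log N}$ for a small universal constant $c_1$. We may assume that $b$ exceeds any given universal constant, since the finitely many remaining $N$ are covered by Lemma 4 with standard normal contexts.

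For $k=1$, let $x_1$ be uniform on $[-1,0]$, and let $x_2$ be independent and standard normal. Choose $v_0$ so that $\{V>v_0\}=\{y_1>b\}$. This event has probability at least $e^{-C_0b^2}\ge1/N$, and $\xi_1\ge b$ on it. The posterior density of $-x_1$ is proportional to $e^{-y_1t-t^2/2}$ on $[0,1]$, so its mean is at most $1/b$. By (P2), $s\le C_0/b$. Lemma 5 gives $\rho_N\ge c_0b^3$.

For $k=2,3$, put $R=b^{k-1}$. Let $\omega(t)=t^2/2$ if $k=2$, and $\omega(t)=|t|$ if $k=3$. Define
$$g(x_1,x_2)\propto e^{-x_1^2/2-\omega(x_2-R)}\,\mathbf 1\big\{x_2\ge0,\ -x_2\le Rx_1\le3\min(x_2,1/b)\big\}.$$
This density is log-concave, and strongly so when $k=2$. As $b\to\infty$, dominated convergence shows that $(x_1,x_2-R)$ converges, with its second moments, to a product law. The first factor is a standard normal restricted to $[-1,0]$, whose variance exceeds $0.07$. The second has density proportional to $e^{-\omega}$, with variance $1$ or $2$. Hence, for large $b$, the centered law of $x$ is in $\mathcal G_k$, and $\sup g\le C_0$.

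Define $v_0=\sup_{y_2}V(b,y_2)$. We claim that $v_0>0$ and that it is attained at some $y_2^*$ with $|y_2^*|\le11b$.

To see this, write $y_2=-\omega'(R)-\tau b$, $X_1=bRx_1$ and $X_2=bx_2$. Given the output $(b,y_2)$, the density of $(X_1,X_2)$ is proportional to
$$e^{-\tau X_2}\zeta_1(X_1)\zeta_2(X_2)\,\mathbf 1\{X_2\ge0,\ -X_2\le X_1\le3\min(X_2,1)\},$$
where
$$\zeta_1(t)=e^{t/R-t^2/(bR)^2},\qquad\zeta_2(t)=e^{-t^2/(2b^2)-\Lambda(t/b)}.$$
Here $\Lambda(t)=t^2/2$ for $k=2$, and $\Lambda(t)=2(t-R)_+$ for $k=3$.

On the support, $\zeta_1\zeta_2\le e^3$, and $\zeta_1\zeta_2\to1$ locally uniformly as $b\to\infty$. Integrating with these factors removed gives
$$bR\,V(b,y_2)\longrightarrow m(\tau)=\frac{8-9(1+\tau)e^{-\tau}}{\tau(4-3e^{-\tau})}.$$
The convergence is uniform over $\tau\ge1/4$, because $|X_1|\le3X_2$ and the limiting law of $X_2$ decreases stochastically in $\tau$. Direct evaluation gives $m(1/4)<0$, $m(2)>1/2$, and $m(\tau)<1/4$ for $\tau\ge10$.

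It remains to exclude $\tau<1/4$. The sign of $V(b,y_2)$ is that of
$$\int_0^\infty e^{-\tau t}\zeta_2(t)H(t)\,dt,\qquad H(t)=\int_{-t}^{3\min(t,1)}w\,\zeta_1(w)\,dw.$$
The function $H$ is positive on $(0,1]$, since $\zeta_1(w)\ge\zeta_1(-w)$ for $w\ge0$. It is decreasing on $[1,\infty)$. For large $b$, the integral is negative at $\tau=1/4$, so $H$ changes sign at a single point $t_0$. After multiplication by $e^{\tau t_0}$, the integral is nondecreasing in $\tau$. It is therefore negative for all $\tau\le1/4$. The maximum of $V(b,\cdot)$ is thus positive and attained with $\tau\in[1/4,10]$, which proves the claim.

We now verify the hypotheses of Lemma 5. If $V>v_0$, then $y_1>b$, because $V$ increases in $y_1$. Hence $\xi_1=y_1-V\ge b/2$. Also, $3/(bR)-x_1$ is nonnegative and log-concave under the posterior. Its mean is less than $3/(bR)$, because $V>0$. So (P2) gives $s\le C_0/(bR)$.

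Finally, since $\omega(R)\le b^2$, the set $\{x_2\le1\}$ has prior mass at least $e^{-C_0b^2}$. On the square $[-12b,12b]^2$, the density of $(y_1,y_2)$ is consequently at least $e^{-C_0b^2}$. There, the posterior density of $x_1$ is at most $e^{C_0b^2}$, so (P2) gives $s^2\ge\epsilon:=e^{-C_0b^2}$. As $V$ is 1-Lipschitz, it follows that
$$V(y)>v_0\quad\text{whenever}\quad b+1\le y_1\le b+2,\quad|y_2-y_2^*|<\epsilon.$$
Thus $\mathbb P(V>v_0)\ge e^{-C_0b^2}\ge1/N$ when $c_1$ is small enough. Lemma 5 gives
$$\rho_N\ge c_0\,b\,(bR)^2=c_0b^{2k+1},$$
and Lemma 4 completes the proof in all three cases. ∎

In these examples, $s^2\le C_0b^{-2k}$ with probability at least $e^{-C_0b^2}$. So the exponents of Theorem 1 are sharp as well. For standard normal contexts, Lemma 5 applies with $v_0=\alpha=b/2$ and $\gamma=1/2$, and gives the order $\sqrt{\log N}$ of [11].

Our last result shows that the polylogarithmic dependence on $N$ needs both the sensing noise and the log-concavity.

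**Theorem 4.** *Let $d\ge3$ and $N\ge2$.*

*(a) If the contexts are observed exactly, some $G\in\mathcal G_1$ has $\liminf_T\mathcal R_G(T)/\log T\ge c_0dN$.*

*(b) In model (1), some $G$ with independent coordinates, a universal sub-Gaussian constant and $I/2\preceq\Sigma_x\preceq2I$ has $\liminf_T\mathcal R_G(T)/\log T\ge c_0dN^{c_0}$.*

*Proof.* For (a), take the example with $k=1$. Now $V=x_1$ is uniform, so $\rho_N=N$, and Lemma 4 applies.

For (b), choose $b$ and handle small $N$ as before. Let $x_1=b$ with probability $e^{-b^2}$, and otherwise let $x_1=\pm1$ with equal probabilities. Let $x_2$ be independent and standard normal. Then $\mathbb Ee^{x_1^2/2}\le3$, and $\mathrm{Var}(x_1)\to1$ as $b\to\infty$. The density $f$ is bounded, because the density of $y_1$ has Gaussian tails while $s^{-2}$ grows at most exponentially in $|y_1|$.

The event $\{y_1>3b\}$ has probability at least $e^{-C_0b^2}\ge1/N$, and $\xi_1\ge2b$ on it. There, for $b\ge6$, the posterior odds against $x_1=b$ are at most
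$$\exp\big(\tfrac32b^2-3b(b-1)\big)\le e^{-b^2}.$$
Hence $s^2\le(b+1)^2e^{-b^2}$. Lemmas 4 and 5 give the claim. ∎

The benchmark in (a) also sees the contexts exactly. So (a) says that exact observations can make the benchmark harder to match. It does not say that they reduce the reward.

## 6 Concluding remarks

For log-concave contexts observed through Gaussian noise, Thompson Sampling has regret polylogarithmic in the number of arms. The exponent $1/2$ of [11] must be replaced by $3/2$, $5/2$ or $7/2$, according to the class, and no policy does better. The quantity behind these exponents is the density of near-ties among the best arms. For Gaussian contexts, this density happens to have the same order as the expected maximum.

Our lower bounds take $T\to\infty$ for fixed $N$ and $d\ge3$, and the wedge distributions depend on $N$. We do not determine the sharp regret at short horizons, or the largest exponent attained by a single distribution as $N\to\infty$. The transition to linear growth in $N$ as the sensing noise vanishes also remains open.

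## Appendix

### Proof of Lemma 1

Let $q(a,y)$ be the joint density of $(v^\top x,y)$. By (P1), both $q$ and
$$K(y,h)=\int\min\{q(a,y),q(a+h,y)\}\,da$$
are jointly log-concave. We have $K(y,0)=p(y)$ and, for $h>0$,
$$1-\frac h{s_v(y)}\le\frac{K(y,h)}{p(y)}\le\frac{4s_v(y)^2}{h^2}.\tag{11}$$
For the lower bound, each level set of the posterior density is an interval, which loses at most length $h$ when intersected with its translate. The density has height at most $1/s_v$. For the upper bound, split the integral at $a=v^\top\widehat x-h/2$ and apply Chebyshev's inequality.

Put $D=y-y'$, $h=s_v(y')/2$, and
$$\delta^{-1}=2+\|D\|+\|D\|\,\|\xi(y)-\xi(y')\|,\qquad y''=y+\frac\delta{1-\delta}D.$$
Since $y=(1-\delta)y''+\delta y'$, log-concavity and (11) give $K(y,\delta h)\ge p(y'')^{1-\delta}(p(y')/2)^\delta$. By (P1),
$$W(y'')\le W(y)+\xi(y)^\top(y''-y)+\tfrac12\|y''-y\|^2,\qquad W(y')\le W(y)-\xi(y')^\top D.$$
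Consequently,
$$-\log\frac{K(y,\delta h)}{p(y)}\le\delta\big(\xi(y)-\xi(y')\big)^\top D+\frac{\delta^2\|D\|^2}{2(1-\delta)}+\delta\log2\le1.$$
The upper bound in (11) now gives $s_v(y')/s_v(y)\le4\sqrt e/\delta\le7/\delta$. ∎

### Proof of Lemma 2

Define
$$\mathcal E=\big\{y:\ \max(s_u^{-2},s_v^{-2})\le CL^k,\ \ \max(|u^\top\xi|,|v^\top\xi|)\le4\sqrt L\big\}.$$
For suitable $C$, Theorem 1 and a union bound give $\mathbb P(Y_\nu\notin\mathcal E)\le6Ne^{-8L}\le e^{-4L}$.

Put $\delta=L^{-1/2}$. Call a shift $z=\alpha v+\beta u$ *admissible* if $|\alpha|+|\beta|\le13\delta$ and $v^\top\widehat x(y+z)\ge v^\top\widehat x(y)$ for all $y\in\mathcal E$. For such $z$ and $y$, (P1) gives $W(y+z)\le W(y)+C_0$.

The density of $Y_\nu$ is $Np(y)F(v^\top\widehat x(y))^{N-1}$, where $F$ is the distribution function of $v^\top\widehat x$. So an admissible shift of a point of $\mathcal E$ lowers this density by at most a universal factor. A change of variables gives
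$$\mathbb E\big[\phi(Y_\nu+z)^2\,\mathbf 1\{Y_\nu\in\mathcal E\}\big]\le C_0\,\mathbb E\phi(Y_\nu)^2=C_0\|u\|_{J(\nu)}^2.\tag{12}$$

By (5), both $s_u^2$ and $s_v^2$ are at least $cL^{-3}$ within distance $2$ of $\mathcal E$. The shift $\delta v$ thus raises $v^\top\widehat x$ by at least $\beta:=c\delta L^{-3}\le\delta$. Since $\widehat x$ is 1-Lipschitz, both $\delta v$ and $\delta v+\beta u$ are admissible. For $y\in\mathcal E$,
$$\phi(y+\delta v+\beta u)-\phi(y+\delta v)=\int_0^\beta s_u(y+\delta v+tu)^2\,dt\ge cL^{-13/2}.$$
Squaring and applying (12) to both shifts proves the first claim.

Next, every polynomial $P$ of degree at most $13$ satisfies $|P'(0)|\le C_0\sum_{j=0}^{13}|P(j)|$. Apply this to the Taylor polynomial of $t\mapsto\phi(y+t\delta v)$, and bound the remainder by (5):
$$\delta|\partial_v\phi(y)|\le C_0\sum_{j=0}^{13}|\phi(y+j\delta v)|+C_0\delta^{14}.$$
The shifts $j\delta v$ are admissible, and $|\partial_v\phi|\le1$ everywhere. So (12) gives
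$$\mathbb E\big[(\partial_v\phi)(Y_\nu)^2\big]\le C_0L\big(\|u\|^2_{J(\nu)}+L^{-14}\big)+e^{-4L}.$$
The first claim absorbs the last two terms. ∎

### Proof of Lemma 3

For $0\le t\le1$, let $\nu=\mu_*+th$ and $v=\nu/\|\nu\|$. Note that $\|\nu\|\ge1/2$. For $\beta>0$, define weights $w_i\propto\exp(\beta\nu^\top\widehat x(Y_i))$ that sum to one. Let $f$ be a polynomial in $\widehat x$. Then
$$\frac d{dt}\,\mathbb E\sum_iw_if(Y_i)=\beta\,\mathbb E\,\mathrm{Cov}_w(f,h^\top\widehat x),\qquad\mathrm{Var}_w(f)\le2\sum_iw_i(1-w_i)f(Y_i)^2,$$
where the covariance and variance are taken over an index drawn from $w$.

The derivative of $w_i$ with respect to $Y_i$ in direction $v$ is $\beta\|\nu\|s_v(Y_i)^2w_i(1-w_i)$. Integrating by parts in $Y_i$ and using (5), we get
$$\beta\,\mathbb E\,\mathrm{Var}_w(f)\le\frac2{\|\nu\|}\,\mathbb E\sum_iw_i\Big(v^\top\xi\,\frac{f^2}{s_v^2}-\partial_v\frac{f^2}{s_v^2}\Big)(Y_i)\le C_0\,\mathbb E\sum_iw_i\,\Omega_f(Y_i),$$
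where
$$\Omega_f=s_v^{-2}\Big(|f|\,|\partial_vf|+f^2\big(1+|v^\top\xi|\big)\Big).$$
By Theorem 1, every factor has moments of all orders, uniformly in $t$. This justifies the integration by parts, as well as dominated convergence when $\beta\to\infty$. Applying the Cauchy–Schwarz inequality, integrating over $t$, and taking this limit, we obtain
$$\big|\mathbb Ef(Y_{\mu_*+h})-\mathbb Ef(Y_{\mu_*})\big|\le C_0\int_0^1\Big(\mathbb E\Omega_f(Y_\nu)\;\mathbb E\Omega_{h^\top\widehat x}(Y_\nu)\Big)^{1/2}dt.\tag{13}$$

Let $\phi=u^\top\widehat x$ for a unit vector $u$. By (7), we have $\mathbb E\Omega_{\phi^2}(Y_\nu)\le CL^{15/2}$ and $\|\Omega_\phi(Y_\nu)\|_2\le CL^{11/2}$. Taking $f=\phi^2$ in (13) proves the first claim.

For the second, use the set $\mathcal E$ from the previous proof. On it, $\Omega_\phi\le CL^k(|\phi||\partial_v\phi|+\sqrt L\phi^2)$. The Cauchy–Schwarz inequality and both parts of Lemma 2 give
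$$\mathbb E\Omega_\phi(Y_\nu)\le CL^{k+1/2}\|u\|^2_{J(\nu)}+CL^{11/2}e^{-2L}\le CL^{k+1/2}\|u\|^2_{J(\nu)}.$$
Since $Y_{\mu_*+h}$ maximizes $(\mu_*+h)^\top\widehat x$, we also have
$$\Delta(\mu_*+h)\le\mathbb E\,h^\top\widehat x(Y_{\mu_*+h})-\mathbb E\,h^\top\widehat x(Y_{\mu_*}).$$
Now apply (13) with $f=h^\top\widehat x$. ∎

### Proof of Lemma 4

Put $n=d-2$ and $\mu_*=(1,0,\theta)$ with $\theta\in\mathbb R^n$. The score of arm $i$ is $V_i+\theta^\top\widehat z_i$, where $\widehat z_i\sim\mathcal N(0,\sigma^2I)$ is independent of $V_i$. Here $\sigma^2=1/2$ with sensing noise and $\sigma^2=1$ without it.

For $a\in\mathbb R^N$, let $\Phi(a)=\mathbb E\max_i(V_i+a_i)$. For $i\ne j$,
$$\partial_i\partial_j\Phi(a)=-\int f(w-a_i)f(w-a_j)\prod_{l\ne i,j}F(w-a_l)\,dw,$$
and each row of the Hessian sums to zero. Since $f$ is bounded, the Hessian is bounded and continuous. Its trace at zero is $\rho_N$. Therefore $\Psi(\theta)=\mathbb E\max_i(V_i+\theta^\top\widehat z_i)$ is twice continuously differentiable, with $\nabla^2\Psi(0)=\sigma^2\rho_NI$.

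At $\theta=0$, the optimal arm is almost surely unique and independent of the $z_i$. By continuity and dominated convergence, there is a ball about zero, of radius at most one, on which
$$\nabla^2\Psi\succeq\rho_NI/4,\qquad\mathbb E_\theta\|z_{a^*}\|^2\le2n.$$
Draw $\theta$ from a smooth density supported in this ball whose Fisher information has finite trace $I_0$. Fix a policy, and let $R_T$ be its Bayes regret.

Let $\bar\theta_t$ be the conditional mean of $\theta$ given the history before time $t$, augmented by all past hidden contexts. The current outputs are independent of $\theta$ and of this history. So the expected reward at time $t$ is at most $\mathbb E\Psi(\bar\theta_t)$, and strong convexity gives
$$R_T\ge\sum_{t\le T}\mathbb E\big[\Psi(\theta)-\Psi(\bar\theta_t)\big]\ge\frac{\rho_N}8\sum_{t\le T}\mathbb E\|\theta-\bar\theta_t\|^2.$$
The gradient of the log-likelihood of the augmented history is $\sum_{\tau<t}z_{a(\tau)}(\tau)\varepsilon_r(\tau)$. The multivariate van Trees inequality [27] thus reads
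$$\mathbb E\|\theta-\bar\theta_t\|^2\ge\frac{n^2}{I_0+\sum_{\tau<t}\mathbb E\|z_{a(\tau)}(\tau)\|^2}.$$

To bound the denominator, consider one round. Let $\Gamma>0$ be the gap between the two best scores, and let $\bar z=\max_i\|z_i\|^2$. Their joint law depends neither on the round nor on the policy. Choose $m$ so that $\mathbb E[\bar z\,\mathbf 1\{\bar z>m\Gamma\}]\le n$. Then
$$\|z_a\|^2\le\|z_{a^*}\|^2+\bar z\,\mathbf 1\{\bar z>m\Gamma\}+m\Gamma\,\mathbf 1\{a\ne a^*\}.$$
A suboptimal choice loses at least $\Gamma$, so the denominator is at most $I_0+3nt+mR_T$. Hence
$$R_T\ge\frac{\rho_N}8\sum_{t\le T}\frac{n^2}{I_0+mR_T+3nt}.$$
Either $R_T\ge n\rho_N\log T$, or the right-hand side is at least $(1-o(1))\,n\rho_N\log T/24$, uniformly over policies. ∎

### Proof of Lemma 5

Here $p$ denotes the density of $(y_1,y_2)$. For fixed $y_2$, the function $V$ is strictly increasing in $y_1$. Let $a=a(w,y_2)$ solve $V(a,y_2)=w$, when a solution exists. A change of variables gives
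$$f(w)=\int\frac p{s^2}(a,y_2)\,dy_2,$$
where the integral runs over those $y_2$ that admit a solution.

Let $w>v_0$. A line with no solution lies entirely in $\{V<w\}$. Otherwise $\partial_1\log p=-\xi_1\le-\alpha$ along the whole line, and $p$ would be unbounded. On a line with a solution, the same inequality holds for $y_1\ge a$, and gives
$$\int_a^\infty p(y_1,y_2)\,dy_1\le\frac{p(a,y_2)}\alpha\le\frac\gamma\alpha\,\frac p{s^2}(a,y_2).$$
Thus $f(w)\ge(\alpha/\gamma)(1-F(w))$. Substituting $q=1-F(w)$, we obtain
$$\rho_N\ge\frac\alpha\gamma N(N-1)\int_0^{1/N}q(1-q)^{N-2}\,dq\ge\frac\alpha{2\gamma}\Big(1-\frac1N\Big)^{N-1}\ge\frac\alpha{6\gamma}.$$

Finally, let $G\in\mathcal G_3$. By Theorem 1, $p/s^2$ is integrable on almost every line. Its supremum on such a line is at most the integral of $|\partial_1(p/s^2)|$. By (5), it follows that $f\le\mathbb E[s^{-2}(|\xi_1|+C_0)]<\infty$. ∎
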